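# Arc-GV Can Be Slow on Three Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost$^*_\nu$ comes within $\nu$ of the maximum margin on $N$ examples in $2\ln N/\nu^2$ iterations, for every compact set of $[-1,1]$-valued base hypotheses. It has to be told $\nu$. Arc-GV and its smooth-margin variant need no such parameter. We show that the guarantee does not extend to them, even if the weak learner always returns the best hypothesis, the constant may depend on the instance, and any power of $L=\ln(1/\nu)$ is conceded.

For each of these algorithms (with the margin estimate truncated at zero) and every $N\ge3$, we construct a single compact set of real-valued hypotheses on which it needs $\nu^{-2}\exp(L^{1-2/N-o(1)})$ iterations. Our instances are *sharp*: the best edge grows linearly with the distance from the optimal distribution. Among sharp instances, with the same weak learner, the exponent $1-2/N$ is exact. For fixed sharpness, the overhead can become a power of $1/\nu$ only when $N$ reaches the order of $\ln\ln(1/\nu)$, and that many examples suffice to force $\nu^{-3+\varepsilon}$ iterations.

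## 1. Introduction

Several boosting algorithms maximize the margin by subtracting an estimate of the achievable margin from AdaBoost's coefficient. Arc-GV (Breiman, 1999) uses the margin of the current combined hypothesis. Approximate coordinate ascent boosting (Rudin, Schapire and Daubechies, 2007) uses a smoothed version of that margin. AdaBoost$^*_\nu$ (Rätsch and Warmuth, 2005) uses the smallest edge seen so far, minus a precision parameter $\nu$.

Rätsch and Warmuth prove that if all edges are at least the maximum margin $\rho^*$, then AdaBoost$^*_\nu$ has margin at least $\rho^*-\nu$ after $2\ln N/\nu^2$ iterations. They point out that this also holds for infinite hypothesis sets, and they apply it to multiple kernel learning. There the kernels take the place of the examples, so $N$ may be very small while the hypotheses form a continuum. We ask whether the parameter-free algorithms are equally fast in this regime.

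For $\pm1$-valued hypotheses, Rudin et al. (2007) give an upper bound of order $\nu^{-(3-\rho^*)/(1-\rho^*)}$ for Arc-GV and for their own algorithms. For the latter they also obtain every asymptotic exponent above three. The lower bounds of Klein and Young (1999) and of Grønlund, Larsen and Mathiasen (2019) count the hypotheses in the final combination. They need $N$ to be at least of order $\nu^{-2}$. For fixed $N$ no such argument can work, since by Carathéodory's theorem $N+1$ hypotheses attain the maximum margin. We know of no published lower bound that separates Arc-GV from AdaBoost$^*_\nu$.

Let $L=\ln(1/\nu)$, and let $T(\nu)$ be the number of iterations needed to reach margin $\rho^*-\nu$. We assume throughout that $0<\rho^*<1$, that the hypotheses have range $[-1,1]$, and that the weak learner returns a hypothesis of maximum edge. For each of the three versions of Arc-GV in Section 3, we prove the following.

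- For every $N\ge3$ there is one compact hypothesis set on which, for all small $\nu$,
$$T(\nu)\ge\nu^{-2}\exp\big(cL^{1-2/N}(\ln L)^{-4/N}\big).$$
If the set may depend on $\nu$, then $O(L)$ hypotheses suffice and the factor $(\ln L)^{-4/N}$ disappears (Theorem 4).
- With $O(\ln L)$ examples, $T(\nu)$ can be as large as $\nu^{-3+\varepsilon}$ (Theorem 5).
- These instances are sharp in the sense of Definition 1. For fixed $N\ge3$, every sharp instance has $T(\nu)\le\nu^{-2}\exp(CL^{1-2/N})$. For fixed sharpness and $\rho^*$, we have $T(\nu)\le\nu^{-2-o(1)}$ whenever $N=o(\ln L)$ (Theorem 8).

Several of our tools are borrowed. The smooth margin and its one-step recursion come from Rudin et al. (2007). Building an instance while the algorithm runs is the resisting-oracle method of Nemirovski and Yudin (1983). The count of spherical caps behind the exponent goes back to Dudley (1974) and Bronshtein and Ivanov (1975). Bolte and Pauwels (2022) use nested convex sets to build counterexamples for other optimization methods.

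Section 2 fixes notation. Section 3 states the algorithms and explains the construction informally, and Section 4 contains the theorems and their proofs.

## 2. Preliminaries and Basic Notation

We identify a base hypothesis with the vector $h\in[-1,1]^N$ of its predictions multiplied by the labels. An *instance* is a compact set $\mathcal H$ of such vectors. The *edge* of $h$ under a distribution $d$ on the examples is $d\cdot h$, and $\gamma(d)=\max_{h\in\mathcal H}d\cdot h$. By the minimax theorem, the maximum margin is $\rho^*=\min_d\gamma(d)$.

**Definition 1** *An instance is $\sigma$-sharp, where $\sigma>0$, if there is a distribution $d^*$ whose nonzero entries are at least $\sigma/N$ and*
$$\gamma(d)\ge\rho^*+\sigma\|d-d^*\|_1\quad\text{for all distributions }d .$$

This is the usual notion of a sharp minimum (Polyak, 1987). The condition on the entries only serves to make constants uniform. Every finite instance with a unique optimal distribution is sharp for some $\sigma$, because $\gamma$ is then piecewise linear.

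| Symbol | Description |
|---|---|
| $d^t,\ h_t,\ \gamma_t,\ \alpha_t$ | distribution, hypothesis, edge and coefficient in iteration $t$ |
| $s_t,\ F_t$ | $\sum_{r\le t}\alpha_r$ and $\sum_{r\le t}\alpha_rh_r$ |
| $\hat\rho_t$ | the margin $\min_nF_{t,n}/s_t$ |
| $g_t$ | the smooth margin $-s_t^{-1}\ln\sum_ne^{-F_{t,n}}$ |
| $\rho_t$ | the margin estimate used in iteration $t$ |
| $e_t,\ \delta_t$ | $\gamma_t-\rho^*$ and $\rho^*-\rho_t$ |
| $T(\nu)$ | the first $t$ with $\hat\rho_t\ge\rho^*-\nu$ |
| $L$ | $\ln(1/\nu)$ |

We always have $g_t\le\hat\rho_t\le\rho^*\le\gamma_t$.

## 3. Arc-GV and Its Variants

**Algorithm 1: Arc-GV with a maximum-edge weak learner**

1. **Initialize:** $d^1$ is uniform and $\rho_1=0$.
2. **Do for** $t=1,2,\dots$
   - (a) Choose $h_t\in\mathcal H$ with maximum edge $\gamma_t=d^t\cdot h_t$.
   - (b) Set $\alpha_t=\operatorname{artanh}\gamma_t-\operatorname{artanh}\rho_t$.
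   - (c) Set $d^{t+1}_n=d^t_ne^{-\alpha_th_{t,n}}/Z_t$, where $Z_t$ normalizes.
   - (d) Set $\rho_{t+1}$ by one of the rules
$$\text{(A)}\ \max\{0,\hat\rho_t\},\qquad\text{(B)}\ \max\{\rho_t,\hat\rho_t\},\qquad\text{(C)}\ \max\{0,g_t\}.$$

Rule (A) is Arc-GV, rule (B) is its monotone version (see Rätsch and Warmuth, 2005, footnote 3), and rule (C) is approximate coordinate ascent boosting. Some truncation is needed in general, since an estimate of $-1$ gives an infinite coefficient. We truncate at zero, as Rudin et al. (2007) do for rule (C). One rule is fixed from now on, and our instances may depend on it.

The idea of the construction is as follows. Consider two hypotheses $(\rho^*-b)\mathbf 1\pm p$, where $b>0$. Their average misses the maximum margin by $b$. Nevertheless, while the distribution oscillates in direction $p$, they can have larger edges than all hypotheses with smaller $b$. The algorithm then alternates between them until its steps have shrunk by a constant factor. At that moment we steer it to a new pair with a smaller $b$.

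Suppose $p$ protrudes by $\beta$ from the convex hull of all later directions. Then its pair multiplies the running time by $1+\Theta(\beta)$. The directions lie in a space of dimension $N-1$, where about $\beta^{-N/2}$ caps of height $\beta$ can be cut off a ball one after another. We need about $L$ pairs, so we can afford $\beta\approx L^{-2/N}$. The total overhead is $\exp(\Theta(L^{1-2/N}))$.

## 4. Detailed Analysis

We first reduce the lower bounds to a condition on a sequence of vectors. We then construct two kinds of such sequences, and finally prove the upper bounds.

### 4.1 Steering the Algorithm along a Chain

Fix a distribution $d^*$ with all entries at least $1/(2N)$. Put $\langle a,b\rangle=\sum_nd^*_na_nb_n$ and $E=\{a:\langle a,\mathbf 1\rangle=0\}$. For $x\in E$, let $d(x)$ be the distribution proportional to $d^*_ne^{x_n}$. If $p,x\in E$ have maximum norm at most one, then
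$$d(x)\cdot p=\langle p,x\rangle+O(\|x\|_\infty^2),\tag{1}$$
with an absolute constant. Below, $c_0$ is a sufficiently small absolute constant.

**Definition 2** *Let $0<\kappa<1$, $0<\tau\le1/100$ and $2\le K\le\infty$. Given $p_k\in E$ for $k\le K+1$ and $\beta_k>0$ for $k\le K$, write*
$$v_k=\langle p_k,p_k\rangle,\qquad\Lambda_{kj}=v_k-|\langle p_k,p_j\rangle|,\qquad\omega_k(\lambda)=(1-\tau)\beta_k-\lambda\Lambda_{k,k+1}.$$
*These data form a chain if the following hold for all indices in range, all $y\in[1-\tau,4/\kappa]$ and all $\lambda\in[\frac12-\tau,\frac12+\tau]$.*

- *(C1) $\|p_k\|_\infty\le1-\tau$, $\ \langle p_k,p_{k+1}\rangle\ge0$, $\ |v_{k+1}-v_k|\le(1-\kappa)/8$, and $\kappa\beta_k\le\beta_{k+1}\le\beta_k$.*
- *(C2) The uniform distribution equals $d(\xi_1p_1)$ for some $0<\xi_1\le c_0\tau\beta_1$.*
- *(C3) $\omega_k(\lambda)\ge0$.*
- *(C4) Each of the following is at least $(1+\tau)\beta_k$:*
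  - *(a) $y(v_k-\tau)$;*
  - *(b) $y\Lambda_{kj}$, for $j>k$;*
  - *(c) $y\Lambda_{kj}+\kappa^{j-k}\beta_j$, for $j<k$;*
  - *(d) $y\big((1-\lambda)\Lambda_{kj}+\lambda\Lambda_{k,j+1}\big)+\kappa^{j-k}\omega_j(\lambda)$, for $j<k$.*

In particular $\max\{\tau,\beta_k\}\le v_k\le1-\tau$ for $k\le K$.

**Lemma 3** *Let a chain be given, and put $a_k=\beta_k/(2-v_k+\beta_k)$. There are a $\tau$-sharp instance with $0<\rho^*<\tau$ and a constant $c>0$ such that, for every integer $2\le k\le K$ and every $\nu\le c\kappa^k/\ln N$,*
$$T(\nu)\ \ge\ c\,\kappa^{-2k}\prod_{i=2}^{k-1}\frac{1-(1+\tau)\kappa a_{i-1}}{1-(1-\tau)a_i}.\tag{2}$$
*In all iterations counted here, the hypothesis of maximum edge is unique. If $K$ is finite, the instance has at most $3K+2^N$ hypotheses. The numbers $c$ and $\rho^*$ depend only on $\kappa,\tau,\beta_1,\xi_1$ and the law of the entries of $p_1$ under $d^*$.*

**Proof** Let $\ell_0>0$ be small, and put
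$$\ell_k=\kappa^k\ell_0,\qquad b_k=\beta_k\ell_k,\qquad\rho=(2-v_1+\kappa\beta_1)\ell_0,\qquad h(p,b)=(\rho-b)\mathbf 1+p .$$
We call $b$ the *offset* of $h(p,b)$. Constants in $O(\cdot)$ depend only on $\kappa,\tau,\beta_1,\xi_1$, and "small" refers to these constants. By (C1), $\ell_k=O(\ell_0\beta_k)$ uniformly in $k$.

The instance is the closure of the set of the following hypotheses:

- the *pairs* $h(\pm p_k,b_k)$, for $k\le K$;
- one *bridge* $h\big((1-\lambda_k)p_k+\lambda_kp_{k+1},b_k'\big)$ for each $k\le K$, where $\lambda_k\in[0,1]$ and $b'_k\in[0,b_k]$ are chosen in Step 4;
- the *anchors* $h\big(\tau(w-\langle w,\mathbf 1\rangle\mathbf 1),0\big)$, for $w\in\{\pm1\}^N$.

For small $\ell_0$ all of these lie in $[-1,1]^N$. Their edges under $d^*$ are at most $\rho$. Under any $d$, the best anchor has edge $\rho+\tau\|d-d^*\|_1$. So $\rho^*=\rho$, and the instance is $\tau$-sharp.

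Steps 1–4 describe an intended run, and Step 5 shows that it is the actual run. Write $d^t=d(x_t)$. Choosing $h(p,b)$ in iteration $t$ gives $x_{t+1}=x_t-\alpha_tp$.

*Step 1: the start.* We begin by using $h(p_1,b_1)$ repeatedly. Since $p_1$ has mean zero and entries in $[-1,1]$, one of its entries is at most $-v_1/2\le-\tau/2$. So for small $\ell_0$ the margin is negative, $\rho_t=0$, and $x_t=\xi_tp_1$, where
$$\xi_{t+1}=\xi_t-\operatorname{artanh}\max\{0,\ \rho-b_1+d(\xi_tp_1)\cdot p_1\}.$$
The maximum is inactive while $\xi_t\ge0$. We include it so that the recursion defines a non-increasing sequence for all $t$, continuous in $\ell_0$.

At $\ell_0=0$ all $\xi_t$ are positive, by (1), (C2) and $v_1\le1-\tau$. At any small $\ell_0=\bar\ell>0$, the sequence drops by at least $\bar\ell$ per step while it is nonnegative, so some $\xi_{t_0}$ is negative. By continuity there is an $\ell_0\in(0,\bar\ell)$ with $\xi_{t_0}=\ell_0$. We fix this $\ell_0$ and begin phase 1 in iteration $t_0$.

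In *phase $k$* we will have $x_t=\pm\xi_tp_k$ with $\xi_t>0$, and we use the member of pair $k$ that has the same sign. The exception is the first iteration in which the sign is positive and $\xi_t\le\ell_k$. That iteration uses bridge $k$ and ends the phase. Steps 2–4 form a joint induction over the iterations.

*Step 2: the margin estimate.* Let $B_t$ be the sum of the offsets used up to iteration $t$, each multiplied by its coefficient. Then
$$F_t=(\rho s_t-B_t)\mathbf 1+x_1-x_{t+1}.$$
Put $\phi(x)=\max_nx_n$ for rules (A) and (B), and $\phi(x)=\ln\sum_ne^{x_n}$ for rule (C). The margin or smooth margin consulted by the rule is
$$\rho-\frac{B_t+\phi(x_{t+1}-x_1)}{s_t}.\tag{3}$$
Define $W_t=B_t+\phi(-x_1)$ and $\bar\delta_{t+1}=\min\{\rho,W_t/s_t\}$. We have $W_t\ge\tau\xi_1/2$. Since $s_{t_0-1}<\xi_1$, it follows that $\bar\delta_{t_0}=\rho$.

During the phases, $\|x_t\|_\infty$ and $\alpha_t$ are $O(\ell_0)$, and the offset used is below $\bar\delta_t$. Hence $\bar\delta_t$ is non-increasing, and
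$$\delta_t=(1+O(\ell_0))\bar\delta_t,\qquad\bar\delta_{t+1}\ge(1-O(\ell_0^2))\bar\delta_t.\tag{4}$$
The first relation holds because $\phi$ is 1-Lipschitz in the maximum norm. For rule (B) it also uses the monotonicity of $\bar\delta_t$. For the second, note that $W_t/s_t<\rho$ implies $s_t>\tau\xi_1/(2\rho)$, so that $\alpha_t/s_t=O(\ell_0^2)$.

*Step 3: one phase.* In phase $k$ put $\bar\xi_t=(\bar\delta_t-b_k)/(2-v_k)$. Suppose the phase begins in iteration $u$ with
$$\xi_u=(1+O(\ell_0))\ell_{k-1},\qquad\bar\xi_u=(\chi_k+O(\ell_0))\ell_{k-1},\qquad1-\tfrac{1-\kappa}8\le\chi_k\le\tfrac{17}8.\tag{5}$$
This holds for $k=1$ with $\chi_1=1$.

By (1), the intended member of the pair has $e_t=v_k\xi_t-b_k+O(\xi_t^2)$. Both $\gamma_t$ and $\rho_t$ are $O(\ell_0)$, so $\alpha_t=(1+O(\ell_0^2))(e_t+\delta_t)$. With (4) this gives
$$\alpha_t=v_k\xi_t+(2-v_k)\bar\xi_t+O(\ell_0\ell_k).\tag{6}$$
Measured with the opposite sign, the next amplitude is $\xi_{t+1}=\alpha_t-\xi_t$. The sequence $\bar\xi_t$ decreases by $O(\ell_0^2\ell_k)$ per iteration. Therefore
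$$\xi_{t+1}-\bar\xi_{t+1}=-(1-v_k)(\xi_t-\bar\xi_t)+O(\ell_0\ell_k),$$
and consequently
$$|\xi_t-\bar\xi_t|\le(1-\tau)^{t-u}|\xi_u-\bar\xi_u|+O(\ell_0\ell_k).\tag{7}$$

During the first $2/\ell_0$ iterations of the phase, (5) and (7) give
$$\xi_t\ge(\chi_k-|\chi_k-1|-O(\ell_0))\ell_{k-1}>\ell_k,$$
so the phase does not end there. After the first $1/\ell_0$ iterations, (7) gives $\xi_t=\bar\xi_t+O(\ell_0\ell_k)$. As long as the phase continues, every second amplitude exceeds $\ell_k$. Thus the signs do alternate, $\bar\xi_t$ stays positive, and throughout the phase
$$(1-\tau)\ell_k\le\xi_t\le4\ell_k/\kappa.\tag{8}$$
The phase is finite. Otherwise $s_t\to\infty$ and $W_t/s_t\to b_k$, so $\bar\xi_t\to0$, contradicting (7) and (8).

In the last iteration $t$ of the phase, $\xi_t\le\ell_k<\xi_{t-2}$. Hence
$$\xi_t,\ \bar\xi_t=(1+O(\ell_0))\ell_k,\qquad\bar\delta_t=(2-v_k+\beta_k+O(\ell_0))\ell_k.\tag{9}$$
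The first term of (7) has died out by then. So the constants in (9) do not depend on those in (5), and errors do not accumulate across phases.

*Step 4: the bridge.* In this last iteration $x_t=\xi_tp_k$. Let $\gamma'$ exceed the edge of $h(p_k,b_k)$ by a very small $\iota>0$, and put $\alpha'=\operatorname{artanh}\gamma'-\operatorname{artanh}\rho_t$. By (6) and (9), $\alpha'=(2+O(\ell_0))\ell_k$. Define
$$\lambda_k=1-\xi_t/\alpha',\qquad\psi(\xi)=d(\xi p_k)\cdot(p_k-p_{k+1}),\qquad b_k'=b_k-\lambda_k\psi(\xi_t)-\iota.$$
The bridge then has edge exactly $\gamma'$, and using it gives exactly $x_{t+1}=-\lambda_k\alpha'p_{k+1}$.

We have $\lambda_k=\frac12+O(\ell_0)$ and $\psi(\xi_t)=\Lambda_{k,k+1}\xi_t+O(\ell_k^2)>0$. Since $\xi_t\le\ell_k=O(\ell_0\beta_k)$, we obtain from (C3)
$$0\le\omega_k(\lambda_k)\ell_k\le b_k'\le b_k.\tag{10}$$
If $k<K$, then (4) and (9) give (5) for the next phase, with
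$$\chi_{k+1}=1+\frac{v_{k+1}-v_k+\beta_k-\kappa\beta_{k+1}}{2-v_{k+1}}.$$
This lies in the required range by (C1).

*Step 5: the intended hypothesis is the unique best one.* Let $x_t=\pm y\ell_kp_k$ in phase $k$. By (8), $y$ lies in the range of Definition 2. By (1), the edge of the member of pair $k$ with the same sign exceeds that of any $h(p,b)$ in the instance by at least
$$\ell_k\Big[y\big(v_k-|\langle p_k,p\rangle|\big)+b/\ell_k-\beta_k\Big]-O(\ell_k^2).$$
The bracket is at least $\tau\beta_k$ for anchors by (C4a), for later pairs and bridges by (C4b), for earlier pairs by (C4c), and for earlier bridges by (C4d) and (10). Since $\ell_k=O(\ell_0\beta_k)$, all of these lose by a uniform amount, and so do their limit points.

If $\langle p,x_t\rangle\le0$, then $h(p,b)$ has edge at most $\rho+O(\ell_k^2)$ and loses by (C4a). This covers the other member of pair $k$. It also covers bridge $k$ when the sign is negative.

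Before iteration $t_0$ we have $x_t=\xi p_1$ with $\ell_0\le\xi\le\xi_1$. Conditions (C4a) and (C4b) with $y=1$ show that $h(p_1,b_1)$ beats every hypothesis other than bridge 1 by at least $\tau\beta_1\xi-O(\xi^2)$. The constant here is absolute, so this is positive by (C2).

It remains to compare bridge $k$ with $h(p_k,b_k)$ when the sign is positive. The derivative $\psi'(\xi)$ is the covariance of $p_k$ and $p_k-p_{k+1}$ under $d(\xi p_k)$. It equals $\Lambda_{k,k+1}+O(\xi)$ with an absolute constant. So $\psi$ is strictly increasing on the range of amplitudes that occur, including those before $t_0$ if $k=1$.

Let $t$ be the last iteration of phase $k$. At amplitude $\xi$, the advantage of the bridge is $\iota-\lambda_k(\psi(\xi)-\psi(\xi_t))$. The finitely many earlier amplitudes with positive sign all exceed $\xi_t$. For small enough $\iota$, the bridge therefore loses in those iterations and wins in iteration $t$.

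*Step 6: counting iterations.* Let phase $k\ge2$ consist of iterations $u,\dots,t$. Relation (9) for phase 1 shows that $\bar\delta_u<\rho$, so the minimum with $\rho$ is no longer active. The quantity $W-b_ks$ is unchanged while pair $k$ is used. With (9) and $\beta_k\le\beta_{k-1}$, this yields
$$\frac{W_{t-1}}{W_{u-1}}=\frac{1-b_k/\bar\delta_u}{1-b_k/\bar\delta_t}\ge\frac{1-(1+\tau)\kappa a_{k-1}}{1-(1-\tau)a_k}.$$
Bridges do not decrease $W$. Hence $W_{u-1}$ is at least $\tau\xi_1/2$ times the product in (2).

By (5) and (9), $\bar\delta_u$, $\bar\delta_t$ and their difference are all of order $\ell_k$. Thus
$$s_{t-1}-s_{u-1}\ge W_{u-1}(1/\bar\delta_t-1/\bar\delta_u)=\Omega(W_{u-1}/\ell_k).$$
All coefficients in the phase are $O(\ell_k)$, so the phase has $\Omega(W_{u-1}/\ell_k^2)$ iterations.

Finally, the two choices of $\phi$ differ by at most $\ln N$. By (3) and $\max_n(-x_{1,n})\ge\tau\xi_1/2$, the true margin stays below $\rho-\Omega(\ell_k/\ln N)$ until the end of phase $k$. This proves (2). ∎

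### 4.2 A Fixed Number of Examples

Our first chain sweeps a small patch of a sphere on a grid, moves to a slightly smaller sphere, and sweeps again.

**Theorem 4** *For every $N\ge3$ and each of the rules (A), (B), (C), there are $c,\sigma,\nu_0>0$ with the following properties.*

*(i) There is a $\sigma$-sharp instance with $N$ examples such that, for all $\nu\le\nu_0$,*
$$T(\nu)\ge\nu^{-2}\exp\big(cL^{1-2/N}(\ln L)^{-4/N}\big).$$

*(ii) For every $\nu\le\nu_0$ there is a $\sigma$-sharp instance with $N$ examples and $O(L)$ hypotheses such that*
$$T(\nu)\ge\nu^{-2}\exp\big(cL^{1-2/N}\big).$$

*In both cases $\rho^*$ is positive and depends only on $N$, and the bound does not depend on how ties are broken.*

**Proof** Let $m_1,m_2,\dots$ be a finite or infinite sequence of integers with
$$m_1\ge100,\qquad m_{i+1}-m_i\in\{0,1\},\qquad\sum_im_i^{-2}\le1.\tag{11}$$
Put $A=1/(30\sqrt N)$. *Sweep $i$* visits every point of the grid of mesh $A/m_i$ in $[0,A]^{N-2}$ exactly once. It moves between neighboring points, and it starts and ends at corners of the cube. The usual back-and-forth order does this. Each sweep starts where the previous one ended.

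Concatenate the sweeps into a walk $u_1,u_2,\dots$, listing each shared corner once, and let $\mu_k=\|u_{k+1}-u_k\|_2$. Put $R_1=1$. Let $R_{k+1}=R_k-\mu_k^2/2$ if step $k$ is the first or the last step of a sweep, and let $R_{k+1}=R_k$ otherwise. By (11), $R_k\ge1-A^2$. Define
$$z_k=\Big(u_k,\sqrt{R_k-\|u_k\|_2^2}\Big)\in\mathbb R^{N-1},$$
and set
$$r^2=\frac1{16N},\qquad\beta_k=0.45\,r^2\mu_k^2,\qquad\kappa=\frac1{100},\qquad\tau=\frac{r^2}{10}.$$

Choose $d^*$ very close to the uniform distribution but different from it, and let $x_1\in E$ be such that $d(x_1)$ is uniform. Map $\mathbb R^{N-1}$ isometrically onto $E$ so that $z_1$ goes to a positive multiple of $x_1$. Let $p_k$ be the image of $rz_k$.

Condition (C2) holds if $d^*$ is close enough to uniform. We have $\|p_k\|_\infty\le r\sqrt{2N}<1/2$ and $0.99r^2\le v_k\le r^2$, and all inner products $\langle p_k,p_j\rangle$ are positive. Conditions (C1) and (C4a) follow. Moreover,
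$$\Lambda_{kj}=\tfrac{r^2}2\big(\|z_k-z_j\|_2^2+R_k-R_j\big).\tag{12}$$

Let $j>k$. If index $j$ belongs to the sweep that contains step $k$, then $\|u_k-u_j\|_2\ge\mu_k$. Otherwise the walk from $k$ to $j$ contains the last step of that sweep and the first step of the next, so $R_k-R_j\ge0.99\mu_k^2$. In both cases $\Lambda_{kj}\ge1.1\beta_k$, which gives (C4b).

The last coordinates of $z_k$ and $z_{k+1}$ differ by at most $\mu_k^2/2+2A\sqrt N\mu_k\le\mu_k/10$. So (12) gives $\Lambda_{k,k+1}\le1.68\beta_k$. Hence $\omega_k(\lambda)\ge\beta_k/10$, which gives (C3).

Now let $j=k-i$ with $i\ge1$. If $i=1$, then $\Lambda_{kj}\ge0$ by (12) and $\Lambda_{k,j+1}=0$. The expressions in (C4c) and (C4d) are then at least $10\beta_j$. If $i\ge2$, then $\Lambda_{kj}$ and $\Lambda_{k,j+1}$ are at least $-i\beta_j$. The two expressions are then at least $(100^i/10-400i)\beta_j\ge200\beta_j$. Since $\beta_j\ge\beta_k$, we have a chain.

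Here $\beta_i/2.1\le a_i\le\beta_i/1.9$ and $\beta_{i-1}\le1.03\beta_i$. So the $i$-th factor in (2) is at least $e^{\beta_i/4}$. Take the largest $k$ that Lemma 3 allows for the given $\nu$. Then $k=\Theta(L)$, and since the $\beta_i$ are non-increasing,
$$T(\nu)\ge c'\nu^{-2}\exp\big((k-2)\beta_k/4\big).\tag{13}$$

For (i), take $m_i=\lceil\sqrt{i+i_0}\,\ln(i+i_0)\rceil$, with an absolute constant $i_0$ large enough for (11). The first $i$ sweeps have $\Theta(i\,m_i^{N-2})=\Theta(m_i^N/\ln^2m_i)$ steps. Hence $\beta_k=\Theta((k\ln^2k)^{-2/N})$.

For (ii), put $M=\max\{100,\lceil(3k)^{1/N}\rceil\}$ and $m_i=\min\{99+i,M\}$ for $i\le M^2/2$. Then (11) holds, and the walk has at least $M^N/3\ge k$ steps. Keep the first $K=k$ of them. Now $\beta_k=\Omega(k^{-2/N})$. The data $d^*,p_1,\beta_1$ do not depend on $\nu$, so neither do the constants of Lemma 3.

In both cases (13) gives the claim. ∎

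For $N=3$, part (i) gives one instance on which AdaBoost$^*_\nu$ needs at most $\lceil2\ln3/\nu^2\rceil$ iterations, while $\nu^2T(\nu)$ outgrows every power of $\ln(1/\nu)$.

### 4.3 A Slowly Growing Number of Examples

In higher dimension the chain can consist of nearly orthogonal vectors.

**Theorem 5** *For every $\varepsilon\in(0,1)$ and each of the three rules, there are $C,\sigma,\nu_0,\rho^*>0$ such that the following holds. For every $\nu\le\nu_0$ there is a finite $\sigma$-sharp instance with maximum margin $\rho^*$, with $N\le C\ln L$ examples, and with $T(\nu)\ge\nu^{-3+\varepsilon}$.*

**Proof** Choose $\kappa<1$ so close to one that $2-\kappa>\kappa^{-1+\varepsilon/2}$. Let $\tau$ be small in terms of $\kappa$ and $\varepsilon$, and let $K=\lceil L/\ln(1/\kappa)\rceil$.

By Hoeffding's inequality and a union bound, for some even $N=O(\tau^{-2}\ln K)$ there are $w_1,\dots,w_{K+1}\in\{\pm1\}^N$ with
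$$w_1\cdot\mathbf 1=0,\qquad|w_k\cdot\mathbf 1|\le\tau N,\qquad|w_k\cdot w_j|\le\tau N\quad(j\ne k).$$
Put $\beta_k=1-\sqrt\tau$ and $\xi_1=c_0\tau\beta_1$. Let $d^*_n$ be proportional to $\exp(-\xi_1(1-4\tau)w_{1,n})$, and put
$$p_k=(1-4\tau)(w_k-\langle w_k,\mathbf 1\rangle\mathbf 1).$$
Change the signs of $p_2,p_3,\dots$ in turn so that consecutive inner products are nonnegative.

Condition (C2) holds by construction. We have $v_k=1-O(\tau)$, and $\Lambda_{kj}=1-O(\tau)$ for $j\ne k$. For small $\tau$ this gives (C1), (C3), and every case of (C4) except (d) with $j=k-1$. In that case the expression is at least $\frac12+\frac1{2\kappa}-O(\sqrt\tau)$, which exceeds $1+\tau$. So we have a chain.

The law of the entries of $p_1$ does not depend on $N$. Hence the constant $c\le1$ and the margin $\rho^*$ of Lemma 3 depend only on $\varepsilon$. Since $a_i=\frac12+O(\sqrt\tau)$, each factor in (2) is $2-\kappa+O(\sqrt\tau)\ge\kappa^{-1+\varepsilon/2}$. The largest admissible $k$ gives $T(\nu)\ge c'(\nu\ln N)^{-3+\varepsilon/2}$, which is at least $\nu^{-3+\varepsilon}$ for small $\nu$. ∎

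### 4.4 Convergence on Sharp Instances

We now show that no sharp instance is substantially worse. Assume that $\mathcal H$ is $\sigma$-sharp and that $0<\rho^*\le\bar\rho<1$. Unless stated otherwise, constants depend only on $\sigma$ and $\bar\rho$. Define
$$\Phi_t=\rho^*s_t+\ln\sum_ne^{-F_{t,n}},\qquad b(h)=\rho^*-d^*\cdot h\ge0,\qquad D_t=\mathrm{KL}(d^*\,\|\,d^t).$$
Thus $\Phi_0=\ln N$ and $\Phi_t/s_t=\rho^*-g_t\ge\delta_{t+1}$.

By convexity of the exponential,
$$Z_t\le\cosh\alpha_t-\gamma_t\sinh\alpha_t=\frac{\cosh(\operatorname{artanh}\rho_t)}{\cosh(\operatorname{artanh}\gamma_t)}.$$
Since $\tanh$ is concave on $[0,\infty)$ and $\int_0^\infty(1-\tanh z)\,dz=\ln2$, we get
$$\Phi_t-\Phi_{t-1}\le\int_{\operatorname{artanh}\rho_t}^{\operatorname{artanh}\gamma_t}(\rho^*-\tanh z)\,dz\le\min\Big\{1,\ \frac{\alpha_t(\delta_t-e_t)}2\Big\}.\tag{14}$$
In particular $\Phi_t/s_t$ is non-increasing. The update of the distribution also gives the identity
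$$\Phi_t-\Phi_{t-1}=\alpha_tb(h_t)+D_{t+1}-D_t.\tag{15}$$

**Lemma 6** *There are $c_1,C_1>0$ such that the following holds. Let $\delta\le c_1/N$, and suppose that $e_u\le\delta$ and that $\delta_t\le\delta$ for $u\le t\le w$. Then $D_t\le1$ and $\|d^t-d^*\|_1\le C_1\sqrt N\,\delta$ for $u\le t\le w+1$.*

**Proof** Let $m_t$ be the mass of $d^t$ outside the support of $d^*$. Let $\tilde d^t$ be $d^t$ conditioned on that support, and put $\tilde D_t=\mathrm{KL}(d^*\|\tilde d^t)$. Then $D_t=\tilde D_t-\ln(1-m_t)$, so $m_t\le D_t$.

Suppose $\|d^t-d^*\|_1\le z\le\sigma/(2N)$. Then $\tilde d^t_n\ge d^t_n\ge d^*_n/2$ on the support, and $\|\tilde d^t-d^*\|_1\le2z$. The inequality $\ln y\le y-1$ gives
$$D_t\le2z,\qquad\tilde D_t\le\sum_{n:\,d^*_n>0}\frac{(d_n^*-\tilde d^t_n)^2}{\tilde d^t_n}\le\frac{8Nz^2}\sigma.\tag{16}$$
If $e_t=O(\delta)$, then $\alpha_t=O(\delta)$. By sharpness, (16) then applies to both $d^t$ and $d^{t+1}$ with $z=O(\delta)$. This is the case for $t=u$.

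By (14) and (15), $D_t$ can increase only when $e_t\le\delta$. Hence $m_t\le D_t=O(\delta)$ throughout.

The odds $m_t/(1-m_t)$ shrink by a factor of at most $e^{2\alpha_t}$ in one iteration. So $\ln(1-m_{t+1})-\ln(1-m_t)\le2\alpha_tm_t$, and
$$\tilde D_{t+1}-\tilde D_t\le\alpha_t(\delta-e_t+4m_t)/2.$$
Thus $\tilde D_t$ can increase only when $e_t=O(\delta)$, and $\tilde D_t=O(N\delta^2)$ throughout. Pinsker's inequality gives $\|d^t-d^*\|_1\le2m_t+(2\tilde D_t)^{1/2}=O(\sqrt N\delta)$. ∎

Put $q=3/4$, and let $\pi$ be the orthogonal projection onto $\mathbf 1^\perp$. For integers $k\ge-3$ define
$$G_k=\{\pi h:\ h\in\operatorname{conv}\mathcal H,\ b(h)\le q^k\}.$$
These sets are nonempty, compact, convex and nested. Let $\eta_k\le4$ be the Hausdorff distance between $G_k$ and $G_{k+2}$ in the maximum norm. We say that $h$ has *class $k$* if $q^{k+1}<b(h)\le q^k$.

**Lemma 7**

*(a) If $h_t$ has class $k$, then $q^k\le6\eta_k\|d^t-d^*\|_1$.*

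*(b) The sum $\sum_k\eta_k^{N/2}$ is bounded by a constant that depends only on $N$.*

*(c) For every $z>0$, at most $2(1+4/z)^N$ indices $k$ have $\eta_k>z$.*

**Proof** (a) Choose $h'\in\operatorname{conv}\mathcal H$ with $b(h')\le q^{k+2}$ and $\|\pi h_t-\pi h'\|_\infty\le\eta_k$. Since $h_t$ has maximum edge,
$$0\le d^t\cdot(h_t-h')=(d^t-d^*)\cdot(\pi h_t-\pi h')-b(h_t)+b(h')\le\eta_k\|d^t-d^*\|_1-\tfrac3{16}q^k.$$

(b) Let $\mathcal B$ be the Euclidean ball of radius $2\sqrt N$ in $\mathbf 1^\perp$. Take $p\in G_k$ at maximum Euclidean distance $\eta$ from $G_{k+2}$. Then $\eta_k\le\eta\le2\sqrt N$. If $\eta>0$, the set $G_{k+2}$ lies in a half-space at distance $\eta$ from $p$. So an open cap of height $\eta$ of the ball $p+\mathcal B$ lies in $(G_k+\mathcal B)\setminus(G_{k+2}+\mathcal B)$.

In dimension $N-1$, this cap has volume at least $c(N)\eta^{N/2}$. Caps whose indices have the same parity are disjoint, and all of them lie in $2\mathcal B$.

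(c) For each such $k$, choose a point of $G_k$ at distance more than $z$ from $G_{k+2}$. Points whose indices have the same parity are more than $z$ apart in the maximum norm, and they lie in $[-2,2]^N$. ∎

**Theorem 8** *Run Algorithm 1 with any of the three rules on a $\sigma$-sharp instance with $N\ge3$ examples and $0<\rho^*\le\bar\rho<1$. Let $\nu\le\min\{\rho^*,1/3\}$.*

*(i) $T(\nu)\le\nu^{-2}\exp(CL^{1-2/N})$, where $C$ depends only on $N,\sigma,\bar\rho$.*

*(ii) For every $\varepsilon\in(0,1)$ there are $c,\nu_0>0$, depending only on $\varepsilon,\sigma,\bar\rho$, such that $T(\nu)\le\nu^{-2-\varepsilon}$ whenever $\nu\le\nu_0$ and $N\le c\ln L$.*

**Proof** Let $t<T(\nu)$. Then $\alpha_r\ge\delta_r\ge\nu$ for all $r\le t$, and $\Phi_t/s_t>\nu$. Hence
$$t\le\Phi_t/\nu^2,\tag{17}$$
and it suffices to bound $\Phi_t$.

As long as $\Phi_t/s_t>1$, (14) gives $\Phi_t\le\ln N+s_t/2$, so $\Phi_t\le2\ln N$. For $j\ge0$, let *epoch $j$* be the interval of times $t$ with $q^{j+1}<\Phi_t/s_t\le q^j$. If it is nonempty, let $t_j$ be its first element. Only epochs $j<J=\lceil4L\rceil$ matter.

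We will find $\theta_j\in[0,2/3]$ such that every $w$ in epoch $j$ satisfies
$$\Phi_w\le\Phi_{t_j}+1+\theta_j\Phi_w.\tag{18}$$
The step into a new epoch adds at most one to $\Phi$, and $1/(1-\theta_j)\le e^{2\theta_j}$. So (18) implies
$$\Phi_t\le(2\ln N+2J)\exp\Big(2\sum_{j<J}\theta_j\Big).\tag{19}$$

The value $\theta_j=2/3$ is always valid, by (14) and $q^js_w\le\frac43\Phi_w$. We use it for the $O(\ln N)$ epochs with $q^j>c_1/N$.

In any other epoch, let $u$ be the first iteration in $(t_j,w]$ with $e_u\le q^j$. By (14), $\Phi$ does not increase before $u$. So (18) is immediate if there is no such $u$, or if $\Phi_w\le\Phi_{u-1}$. Assume otherwise, and put $R=C_1\sqrt N$. Lemma 6 and (15) give
$$\Phi_w\le\Phi_{t_j}+1+\sum_{t=u}^w\alpha_tb(h_t).\tag{20}$$
By Lemmas 6 and 7(a), every class $k$ that occurs in this sum satisfies
$$q^{k-j}\le6R\eta_k.\tag{21}$$

(i) By (20) we may take
$$\theta_j=\min\Big\{\tfrac23,\ \tfrac43\max\{q^{k-j}:k\text{ satisfies (21)}\}\Big\},$$
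where an empty maximum is zero. For fixed $k$, the values $q^{k-j}$ allowed by (21) form a geometric sequence. Summing over these epochs therefore gives
$$\sum_j\theta_j^{N/2}\le4\sum_k(8R\eta_k)^{N/2},$$
which is bounded by Lemma 7(b). Hölder's inequality yields $\sum_{j<J}\theta_j\le C'J^{1-2/N}$, with $C'$ depending on $N,\sigma,\bar\rho$. Now apply (17) and (19).

(ii) Put $\zeta=\varepsilon/30$. Call epoch $j$ *exceptional* if $q^j>c_1/N$, or if $\eta_k>\sigma\zeta/6$ for some $k$ with $\zeta<q^{k-j}\le24R$. Each such $k$ accounts for $O(\ln(R/\zeta))$ epochs. By Lemma 7(c), at most $C_2^N$ epochs are exceptional, where $C_2$ depends on $\varepsilon,\sigma,\bar\rho$. For small $c$ this number is at most $\sqrt L$.

Consider a term of (20) of class $k$ in an epoch that is not exceptional. By (21), $q^{k-j}\le24R$. So either $b(h_t)\le\zeta q^j$, or $\eta_k\le\sigma\zeta/6$. In the second case Lemma 7(a) and sharpness give $b(h_t)\le\zeta e_t$.

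Since $\Phi_w>\Phi_{u-1}$, (14) implies $\sum_{t=u}^w\alpha_te_t\le q^js_w$. The sum in (20) is thus at most $2\zeta q^js_w\le3\zeta\Phi_w$, and we may take $\theta_j=3\zeta$. Altogether $2\sum_{j<J}\theta_j\le6\zeta J+2\sqrt L$. For small $\nu$ the claim follows from (17) and (19). ∎

For a fixed sharp instance, the series $\sum_j\theta_j^{N/2}$ in part (i) converges. This implies $\ln(\nu^2T(\nu))\le o(L^{1-2/N})$. So Theorem 4(i) must lose some unbounded factor in the exponent compared with Theorem 4(ii).

The exponent three in Theorem 5 cannot be raised, even without sharpness. Define epochs with any ratio $q\in(\frac12,1)$. Then (14) gives
$$\Phi_w-\Phi_{t_j}\le\tfrac12q^j(s_w-s_{t_j})\le\frac{\Phi_w}{2q}-\frac{\Phi_{t_j}}2,$$
so $\Phi$ grows by a factor of at most $q/(2q-1)$ within an epoch. Taking $q$ close to one and using (17), we obtain $T(\nu)\le C_\varepsilon\nu^{-3-\varepsilon}\ln N$ for $\nu\le\rho^*$. This is essentially the argument of Rudin et al. (2007).

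## 5. Conclusion

The bound of Rätsch and Warmuth does not depend on the shape of the hypothesis set. Arc-GV and its smooth variant do not share this property. Three examples and one compact set of real-valued hypotheses rule out every bound of the form $\nu^{-2}\operatorname{polylog}(1/\nu)$, even with a maximum-edge weak learner. For fixed $N\ge3$, the worst overhead on instances of small fixed sharpness, with $\rho^*$ bounded away from one, is $\exp(\Theta(L^{1-2/N}))$. A polynomial overhead on such instances first appears at about $\ln\ln(1/\nu)$ examples.

Our lower bounds use small values of $\rho^*$, and our matching upper bounds use sharpness. We do not know whether instances that are not sharp can force a larger overhead for fixed $N$.
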